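\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Rtrue}{R^{\mathrm{true}}}
\newcommand{\Remp}{R^{\mathrm{emp}}}
\newcommand{\Cbudget}{C_{\mathrm{budget}}}
\newcommand{\abudget}{a_{\mathrm{budget}}}
\newcommand{\Mbound}{M_{\mathrm{bound}}}

\title{On Generalization with Operational Costs:\\ A Proof Using One Random Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the generalization bound of Tulabandhula and Rudin for the \textit{Machine Learning and Traveling Repairman Problem} (ML\&TRP). If the training sample misjudges the risk of one model, then it misjudges a fixed fraction of all models by nearly as much. It is therefore enough to apply Hoeffding's inequality to a single model drawn at random. The proof uses no covering, packing, symmetrization or contraction argument. It establishes the original statement for both failure costs, as well as its corollary for general operational costs, and it gives smaller constants.
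\end{abstract}

\section{Introduction}

A company that uses a predictive model to route a repair crew often has some idea of what the route should cost. The framework of Machine Learning with Operational Costs (MLOC) \citep{TR13} turns such a belief into a constraint on the model. The main theorem of \citet{TR14} is a guarantee for logistic regression under this constraint. It bounds the probability that any model within budget has an empirical risk far from its true risk. The budget enters through a factor $\alpha$, the relative volume of a ball from which a spherical cap has been removed.

The original proof enlarges the hypothesis space twice and passes from losses to predictors, from an empirical $L_1$ metric to an empirical $L_2$ metric, and from there to the Euclidean metric. It then bounds a covering number by a packing number, and the packing number by a volume. The result is inserted into a uniform convergence theorem of \citet{Pollard84}, which itself rests on symmetrization.

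In this work, we replace that chain by two observations. The first is that $\alpha\geq 1/2$, so a bound for the whole ball of models with leading constant $2$ implies the original bound, whose leading constant is $4\alpha$. The second is that such a bound can be obtained without discretizing the ball. Shrinking the ball by a factor $t$ toward a badly estimated model gives a set of badly estimated models, and a uniformly random model falls in this set with probability $t^d$. The complexity term of the theorem is exactly $t^{-d}$. With one more inequality, the same argument also recovers the factor $\alpha$.

We know of no other published proof of the theorem; the later study of side knowledge by \citet{TR15} quotes the same covering number bound. However, once $\alpha\geq1/2$ is noticed, two standard methods become available, and they are the fair point of comparison. One is Rademacher complexity \citep{BM02,KST08}, which needs symmetrization, the contraction inequality and the bounded differences inequality. In return it gives bounds free of the dimension, which ours are not. The other, and the simpler of the two, applies a tail bound at each point of a net, in the manner of \citet{CS02}. That method needs all three facts that we use: a Lipschitz estimate, a tail bound for a fixed model, and the scaling of volume. In addition, it must choose a maximal separated set, show that this set is a cover, and count its points by fitting disjoint balls into an enlarged ball. These three steps are absent here, and averaging over the random model takes the place of the union bound.

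The devices that we use come from earlier work. Bounding the maximum of a random function by showing that it stays large on a set of substantial measure, and then integrating, goes back to \citet{SZ54}; see also \citet[Chapter 6]{Kahane85}. Shrinking a convex set toward a distinguished point is how \citet{BK99} analyze universal portfolios, and it reappears in regret bounds for exp-concave losses \citep{HAK07} and online logistic regression \citep{FKLMS18}. Averaging a tail bound over a prior is the starting point of PAC-Bayesian analysis \citep{McAllester99}, which has been applied to logistic regression with Gaussian distributions by \citet{Nakakita24} and with uniform distributions by \citet{CLM24}. Our contribution is to show that an elementary combination of these ideas proves the ML\&TRP bound in full.

Section~\ref{sec:review} sets up the learning and routing problems. Section~\ref{sec:bound} states and proves the bound, with the entire proof in Section~\ref{sec:proof}. Section~\ref{sec:conclusion} concludes.

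\section{Review of the Machine Learning and Traveling Repairman Problem}\label{sec:review}

\subsection{Learning}

Fix $B_b,X_b>0$, and let
\[
\X=\{x\in\R^d:\|x\|_2\leq X_b\},\qquad \Y=\{-1,1\},\qquad \Ball=\{\lambda\in\R^d:\|\lambda\|_2\leq B_b\}.
\]
The models are $\F=\{f_\lambda:\lambda\in\Ball\}$, where $f_\lambda(x)=\lambda\cdot x$. The training sample $\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from an arbitrary distribution $\mu$ on $\X\times\Y$. With the logistic loss $\phi(s)=\log(1+e^{-s})$, the empirical and true risks are
\[
\Remp(f_\lambda)=\frac1m\sum_{i=1}^m\phi(y_i\,\lambda\cdot x_i),\qquad
\Rtrue(f_\lambda)=E_{(x,y)\sim\mu}\,\phi(y\,\lambda\cdot x).
\]
We write $\Delta(\lambda):=\Remp(f_\lambda)-\Rtrue(f_\lambda)$ for their difference.

\subsection{Two options for the operational cost}

A crew leaves node $1$ of a graph with $M$ nodes and nonnegative edge lengths, visits every other node, and returns. On a route $\pi$, the latency $L_\pi(i)$ of a node $i\neq1$ is the distance traveled before reaching it, and $L_\pi(1)$ is the length of the whole tour. Node $i$ has a fixed feature vector $\tilde x_i\in\X$. Under the model $f_\lambda$, the route costs $\sum_{i=1}^M L_\pi(i)\,w(\lambda\cdot\tilde x_i)$, where
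\[
w(s)=\frac{1}{1+e^{-s}}\quad\text{(Cost 1)}\qquad\text{or}\qquad w(s)=\log(1+e^{s})\quad\text{(Cost 2)}.
\]

\section{Generalization Bound}\label{sec:bound}

We want to control $|\Delta(\lambda)|$ simultaneously for all models that admit a route within budget. We first recall the quantities that appear in the statement of \citet{TR14}.

\subsection{Hypothesis sets for Cost 1 and Cost 2}

For either cost, a budget $\Cbudget$ defines the hypothesis set
\[
\F_0:=\Big\{f_\lambda\in\F:\ \min_\pi\sum_{i=1}^M L_\pi(i)\,w(\lambda\cdot\tilde x_i)\leq\Cbudget\Big\}.
\]
For $i\neq 1$, denote by $d_i$ the length of a shortest path from node $1$ to node $i$, and denote by $d_1$ the length of a shortest tour. Let $s\mapsto m_1s+m_0$ be the tangent line to $w$ at $-B_bX_b$. For $\Cbudget\neq a_0$, the budget vector is
\[
\abudget:=\frac{\tilde a}{\Cbudget-a_0},\qquad\text{where}\quad
\tilde a:=m_1\sum_{i=1}^M d_i\tilde x_i,\quad a_0:=m_0\sum_{i=1}^M d_i .
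\]

Given $a\in\R^d$ and $\epsilon>0$, put
\[
\rho:=\frac{\|a\|_2^{-1}+\frac{\epsilon}{32X_b}}{B_b+\frac{\epsilon}{32X_b}},\qquad
c_d:=\frac{\Gamma(1+\frac d2)}{\sqrt\pi\,\Gamma(\frac{d+1}2)} .
\]
For $\rho\leq1$, define
\begin{equation}\label{eq:alpha}
\alpha(d,a):=1-\tfrac12\,I_{1-\rho^2}\big(\tfrac{d+1}2,\tfrac12\big)
=\tfrac12+c_d\,\rho\;{}_2F_1\big(\tfrac12,\tfrac{1-d}2;\tfrac32;\rho^2\big).
\end{equation}
Here ${}_2F_1$ is the hypergeometric function, and
\[
I_x(p,q)=\frac{\int_0^x s^{p-1}(1-s)^{q-1}\,ds}{\int_0^1 s^{p-1}(1-s)^{q-1}\,ds}\in[0,1]
\]
is the regularized incomplete beta function. Remark~\ref{rem:alpha} checks that the two expressions in \eqref{eq:alpha} agree. If $\rho>1$ or $a=0$, the constraint $a\cdot\lambda\leq1$ removes nothing from $\Ball$, and $\alpha(d,a):=1$.

\subsection{Main generalization result}

The next two statements are Theorem 1 and Corollary 1 of \citet{TR14}.

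\begin{theorem}\label{thm:main}
\textup{(\textbf{Main Result})} Let $\Mbound:=B_bX_b+\log2$. For either cost and every $\epsilon>0$,
\[
P\big(\exists f_\lambda\in\F_0:|\Delta(\lambda)|>\epsilon\big)
\leq 4\,\alpha(d,\abudget)\left(\frac{32B_bX_b}{\epsilon}+1\right)^{d}
\exp\left(\frac{-m\epsilon^2}{128\Mbound^2}\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\textup{(\textbf{General operational costs})} For every $a\in\R^d$, the same inequality holds with $\F_2:=\{f_\lambda\in\F:a\cdot\lambda\leq1\}$ in place of $\F_0$ and $\alpha(d,a)$ in place of $\alpha(d,\abudget)$.
\end{corollary}

\subsection{Proof}\label{sec:proof}

We record two properties of $\Delta$, use a random model to turn them into a bound for all of $\F$, and then compare constants. The only result we quote is the inequality of \citet[Theorem 2]{Hoeffding63}: if $m$ independent random variables take values in an interval of length $b$, then their average differs from its expectation by more than $\eta>0$ with probability at most $2\exp(-2m\eta^2/b^2)$.

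\begin{lemma}\label{lem:loss}
\textup{(\textbf{Nearby models and fixed models})} Let $\lambda,u\in\Ball$ and $\epsilon>0$.
\begin{enumerate}
\item[a.] For every sample, $|\Delta(u)-\Delta(\lambda)|\leq2X_b\|u-\lambda\|_2$.
\item[b.] $P\big(|\Delta(u)|>\tfrac78\epsilon\big)\leq2\exp\big(-m\epsilon^2/(B_bX_b)^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|\phi'|\leq1$, replacing $\lambda$ by $u$ changes each loss, and hence each of the two risks, by at most $X_b\|u-\lambda\|_2$. This gives (a). The losses lie in $[\phi(B_bX_b),\phi(-B_bX_b)]$, which has length $B_bX_b$ because $\phi(-s)-\phi(s)=s$. Hoeffding's inequality now gives (b), as $2(7/8)^2\geq1$.
\end{proof}

\begin{theorem}\label{thm:ball}
\textup{(\textbf{Bound for the whole ball})} For every $\epsilon>0$,
\[
P\big(\exists\lambda\in\Ball:|\Delta(\lambda)|>\epsilon\big)
\leq2\left(\frac{32B_bX_b}{\epsilon}+1\right)^{d}\exp\left(\frac{-m\epsilon^2}{(B_bX_b)^2}\right).
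\]
\end{theorem}

\begin{proof}
Call the event on the left $A$, and let $t:=(32B_bX_b/\epsilon+1)^{-1}\in(0,1)$. Draw $U$ uniformly from $\Ball$, independently of the sample.

Fix a sample in $A$ and a point $\lambda\in\Ball$ with $|\Delta(\lambda)|>\epsilon$. The shrunken ball
\[
\Ball_\lambda:=(1-t)\lambda+t\Ball
\]
lies in $\Ball$ by convexity, and it occupies a fraction $t^d$ of the volume. It contains $\lambda$ and has diameter $2tB_b$, so by Lemma~\ref{lem:loss}(a) every $u\in\Ball_\lambda$ satisfies
\[
|\Delta(u)|>\epsilon-4tB_bX_b\geq\tfrac78\epsilon .
\]
Thus, for each sample in $A$, we have $|\Delta(U)|>\frac78\epsilon$ with probability at least $t^d$ over $U$. It follows that
\begin{equation}\label{eq:twoways}
t^d\,P(A)\ \leq\ P\big(|\Delta(U)|>\tfrac78\epsilon\big)\ \leq\ 2\exp\left(\frac{-m\epsilon^2}{(B_bX_b)^2}\right),
\end{equation}
where the first inequality comes from conditioning on the sample, and the second from conditioning on $U$ and using Lemma~\ref{lem:loss}(b). Divide by $t^d$.
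\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]
Both $\F_0$ and $\F_2$ are subsets of $\F$, so Theorem~\ref{thm:ball} bounds both probabilities. Since $I_x(p,q)\leq1$, we have $\alpha\geq\frac12$, that is, $2\leq4\alpha$. Also $(B_bX_b)^2\leq128\Mbound^2$. Hence the bound of Theorem~\ref{thm:ball} is at most the one claimed.
\end{proof}

\begin{remark}
\textbf{(Measurability)}: The function $\Delta$ is jointly continuous in the sample and in $\lambda$. The events above are therefore open, and Fubini's theorem justifies both conditionings in \eqref{eq:twoways}. The point $\lambda$ is used for one sample at a time, so it does not have to be chosen measurably.
\end{remark}

\begin{remark}
\textbf{(Doing without the quoted inequality)}: A cruder tail bound is enough for Theorem~\ref{thm:main}, and its standard proof is brief. Put $b=B_bX_b$, and let $W$ be the loss of a fixed model on one example minus its mean, so that $|W|\leq b$. By convexity, $e^{sW}\leq\cosh(sb)+(W/b)\sinh(sb)$ for all real $s$. Hence $Ee^{sW}\leq\cosh(sb)\leq e^{s^2b^2/2}$. Independence and Markov's inequality with $s=\pm\eta/b^2$ give $P(|\Delta(u)|>\eta)\leq2\exp(-m\eta^2/(2b^2))$. At $\eta=\frac78\epsilon$ this is $2\exp(-49m\epsilon^2/(128b^2))$, which can serve as the right side of \eqref{eq:twoways} and still implies Theorem~\ref{thm:main}.
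\end{remark}

\begin{remark}\label{rem:alpha}
\textbf{(The two formulas for $\alpha$)}: For $0\leq\rho\leq 1$, both expressions in \eqref{eq:alpha} equal
\begin{equation}\label{eq:slice}
\frac12+c_d\int_0^\rho(1-v^2)^{(d-1)/2}\,dv .
\end{equation}
For the first, the substitution $s=1-v^2$ gives $I_{1-\rho^2}(\frac{d+1}2,\frac12)=2c_d\int_\rho^1(1-v^2)^{(d-1)/2}\,dv$, which equals $1$ at $\rho=0$. For the second, integrate the binomial series in \eqref{eq:slice} term by term, and use $1/(2k+1)=(\frac12)_k/(\frac32)_k$, where $(\cdot)_k$ is the rising factorial.
\end{remark}

\subsection{Keeping the dependence on the budget}

The proof of Theorem~\ref{thm:main} is complete, and it made no use of the budget. We now show that the improved constants of Theorem~\ref{thm:ball} and the factor $\alpha$ can be had together. Let $V_d(s)$ be the fraction of the volume of the unit ball of $\R^d$ on which the first coordinate is at most $s$. The slice of that ball at height $v$ has volume proportional to $(1-v^2)^{(d-1)/2}$, so \eqref{eq:slice} shows that $\alpha(d,a)=V_d(\rho)$.

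\begin{theorem}\label{thm:half}
\textup{(\textbf{Bound for a ball cut by a halfspace})} Let $n\in\R^d$ be a unit vector, $z\in\R$ and $\epsilon>0$, and put $s:=(z+\frac{\epsilon}{32X_b})/(B_b+\frac{\epsilon}{32X_b})$. Then
\[
P\big(\exists\lambda\in\Ball:\ n\cdot\lambda\leq z,\ |\Delta(\lambda)|>\epsilon\big)
\leq2\,V_d(s)\left(\frac{32B_bX_b}{\epsilon}+1\right)^{d}\exp\left(\frac{-m\epsilon^2}{(B_bX_b)^2}\right).
\]
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:ball} with this event as $A$, choosing $\lambda$ with $n\cdot\lambda\leq z$. Every $u\in\Ball_\lambda$ then also satisfies $n\cdot u\leq(1-t)z+tB_b=sB_b$. So \eqref{eq:twoways} becomes
\[
t^d\,P(A)\leq P\big(n\cdot U\leq sB_b,\ |\Delta(U)|>\tfrac78\epsilon\big)
\leq V_d(s)\cdot2\exp\left(\frac{-m\epsilon^2}{(B_bX_b)^2}\right).\qedhere
\]
\end{proof}

\begin{corollary}
\textup{(\textbf{Smaller constants})} Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true with $2\alpha$ in place of $4\alpha$ and $(B_bX_b)^2$ in place of $128\Mbound^2$.
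\end{corollary}

\begin{proof}
When the vector $a$ (for $\F_2$) or $\tilde a$ (for $\F_0$) is zero, we have $\alpha=1$ and Theorem~\ref{thm:ball} applies. Assume it is nonzero. For $\F_2$, use Theorem~\ref{thm:half} with $n=a/\|a\|_2$ and $z=\|a\|_2^{-1}$.

For $\F_0$, note that $w'$ is even and decreasing on $[0,\infty)$ for Cost 1, and increasing for Cost 2. In both cases $w'\geq m_1$ on $[-B_bX_b,B_bX_b]$, so $w(v)\geq m_1v+m_0$ on that interval. Since $L_\pi(i)\geq d_i\geq0$ and $w\geq0$, every $f_\lambda\in\F_0$ satisfies
\[
\Cbudget\geq\sum_{i=1}^M d_i\,w(\lambda\cdot\tilde x_i)\geq\tilde a\cdot\lambda+a_0 .
\]
Use Theorem~\ref{thm:half} with $n=\tilde a/\|\tilde a\|_2$ and $z=(\Cbudget-a_0)/\|\tilde a\|_2$. As $z\leq|z|=\|\abudget\|_2^{-1}$, we have $V_d(s)\leq\alpha(d,\abudget)$.
\end{proof}

\begin{remark}
\textbf{(Small budgets)}: The original proof divides an inequality by $\Cbudget-a_0$, and so implicitly takes this number to be positive. The proofs above allow either sign. For budgets so small that $z<-\epsilon/(32X_b)$, the factor $V_d(s)$ in Theorem~\ref{thm:half} is below $\frac12$, which $\alpha$ never is.
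\end{remark}

\section{Conclusion}\label{sec:conclusion}

We proved the generalization bound for the ML\&TRP, and its extension to the MLOC framework, by estimating in two ways the probability that the sample misjudges one random model. The proof needs a Lipschitz estimate, a tail bound for a fixed model, and the fact that scaling by $t$ multiplies volume by $t^d$. It also accounts for the form of the bound. The complexity term is the reciprocal of the chance that the random model lands in the shrunken ball, and $\alpha$ is the chance that it lands in a halfspace containing the shrunken balls of all models within budget.

\end{document}
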